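# A Short Proof of the 1/2-Approximation for Preferred Deals with Independent Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferred deal lets an advertiser choose impressions ahead of other buyers, at a fixed price, in return for a commitment on volume. Deng, Lahaie and Mirrokni showed that when buyers have independent types, budgets and convex constraints, a greedy sequence of deals earns half of the constraint-aware welfare. We give a short proof of this theorem by rescaling the optimal allocation to fit the unsold inventory. The same inequalities show that the algorithm's exact worst-case ratio for $n$ independent buyers is $(n+1)/(2n)$. We also show that the $1/3$ guarantee they state for additively correlated values is false in the presence of budgets. We recover it for a modified algorithm, assuming that the value components are independent and nonnegative and that the constraints do not refer to the common component.

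## 1 Introduction

Publishers of display advertising often give selected advertisers a first look at their inventory. The contract that does this, a *preferred deal*, fixes a price and a minimum quantity and lets the advertiser decide which impressions to take. Each advertiser chooses from what the earlier ones have left, so the publisher must decide on an order as well as on the terms.

Mirrokni and Nazerzadeh [2017] proposed the auction-adjusted greedy algorithm ($\mathcal{AAG}$) for this problem. Deng *et al.* [2019] extended it to buyers with budgets and convex constraints. Their main theorem says that, for independent buyers, its revenue is at least half of the best welfare attainable under the constraints. Their proof splits the optimal welfare into three parts, according to who receives an impression and whether the first deal sells it, and bounds each part separately.

In this paper, we prove that theorem for the same algorithm, benchmark and constraints, with no such split. Suppose the first buyer takes a fraction $\mu$ of the inventory. To everyone else, the leftover looks like the original inventory at a smaller volume, so each of them can still be given $1-\mu$ times her optimal bundle. The benchmark therefore loses at most the first buyer's contribution and a $\mu$ fraction of the total, and her payment covers each of these. This argument also avoids two steps of the earlier proof that do not follow from its hypotheses (Section 4.1).

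Two further results follow the main proof and are not needed for it. Section 4.2 finds the exact ratio for $n$ independent buyers. Section 4.3 treats additive correlation, for which Deng *et al.* state a $1/3$ guarantee without proof. We refute that statement with two buyers and one budget. We then prove $1/3$ for a variant that shortens deals whose budgets bind, assuming independent nonnegative value components and constraints that ignore the common component.

**Related Work** The closest work is Deng *et al.* [2019], which contains the only proof of the constrained theorem known to us. We keep its round-by-round plan and its price estimates, reproved below as (2). Our contribution is the comparison (3), which replaces the rest of the argument. Kim *et al.* [2021], the journal version of Mirrokni and Nazerzadeh [2017], give constant-factor guarantees for independent values and for values with a common component. We claim no novelty for the unconstrained cases of our guarantees.

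The tools are standard. Charging the drop in the optimum to twice the greedy gain appears in Lehmann *et al.* [2006]. That earlier independent buyers merely thin the supply underlies the analysis of sequential posted prices [Chawla *et al.*, 2010; Yan, 2011]. Averaging an allocation over types is the usual passage to interim rules (see [Cai *et al.*, 2012]). Running the optimal rule on resampled values, as in Section 4.3, is familiar from prophet inequalities [Kleinberg and Weinberg, 2012].

## 2 Preliminaries

We use the model of Deng *et al.* [2019] in probabilistic notation. An *inventory* is a finite collection of divisible impressions with total volume $M$. We write $\mathbb{E}$ for expectation over an impression drawn in proportion to its available volume.

Buyer $j$ sorts impressions into classes that are interchangeable in both her value and her constraint. The class of an impression is its *type* $t_j$, and her value for it is $v_j=v_j(t_j)\ge 0$. There is *no correlation* if $t_1,\dots,t_n$ are independent.

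An *allocation rule* gives buyer $j$ a fraction $x_j\ge0$ of each available impression, where $x_j$ may depend on the impression and $\sum_j x_j\le 1$. Her *bundle* lists the amount she gets of each type $s$:
$$b_j(s)=M\,\mathbb{E}\big[x_j\mathbf 1\{t_j=s\}\big].$$
The bundle has size $M\,\mathbb{E}[x_j]$ and value $M\,\mathbb{E}[v_jx_j]$. Her utility is value minus payment, and she can pay at most $B_j\in(0,\infty]$.

**Definition 1** (Personalized Constraint). *Buyer $j$'s feasible bundles form a closed convex set $\mathcal P_j$ containing $0$.*

Closedness ensures that the maxima below are attained. Beyond that, the main proof uses only
$$b\in\mathcal P_j,\quad 0\le\lambda\le1\quad\Longrightarrow\quad\lambda b\in\mathcal P_j. \tag{1}$$

**Definition 2** (Deals and Cherry-picking). *A deal $\langle p,\mu\rangle$ requires a buyer to take at least a fraction $\mu$ of the current inventory at unit price $p$. Let $V_j(\mu)$ be the largest value of a feasible bundle of size $\mu M$ available to buyer $j$. To cherry-pick is to take such a bundle.*

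A buyer treats interchangeable impressions alike, so the fraction she takes of an impression depends only on her own type. This convention is implicit in Deng *et al.*, and their theorem needs it (see the remark after Theorem 3).

**Definition 3** (Constraint-aware Welfare). *For given buyers and inventory, $\mathsf{CAW}$ is the maximum total value of an allocation in which each buyer $j$ receives a feasible bundle worth at most $B_j$.*

## 3 Auction-Adjusted Greedy Framework

With its constraint-aware oracle written out, the algorithm of Deng *et al.* is as follows.

> **Algorithm 1: $\mathcal{AAG}$.** All buyers start active. While active buyers and inventory remain:
>
> 1. Find an allocation $x$ attaining $\mathsf{CAW}$ for the active buyers and the current inventory, of volume $M$. Set $\mu_j=\mathbb{E}[x_j]$. Discard the buyers with $\mu_j=0$, and stop if none is left.
> 2. For each remaining buyer, set $r_j=\min\{V_j(\mu_j),B_j\}$ and $p_j=r_j/(\mu_jM)$.
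> 3. Offer $\langle p_i,\mu_i\rangle$ to a buyer $i$ with the highest price. She cherry-picks a fraction $\mu_i$ and pays $r_i$. Remove her and her purchase.

Ties between optimal allocations or between prices may be broken arbitrarily.

The purchase in Step 3 is a best response. It has nonnegative utility and is the best purchase of its size. If $r_i=B_i$, the buyer cannot afford more. Otherwise $p_i$ is the highest average value of a feasible bundle of size $\mu_iM$. By (1), no larger feasible bundle has a higher average, so none gives positive utility. As in Deng *et al.*, buyers follow this best response.

## 4 Approximation Guarantee

We first prove the main theorem, then determine the exact ratio, and finally turn to additive correlation.

### 4.1 No Correlation

**Theorem 1** (Deng *et al.* [2019], Theorem 1). *With no correlation, $\mathcal{AAG}$ earns at least $\frac12\mathsf{CAW}$.*

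*Proof.* Consider a round in which the active buyers' types are independent. Let $w_j$ be the value of buyer $j$'s bundle under $x$, so the current optimum is $W=\sum_jw_j$. Discarded buyers have $w_j=0$. Let $i$ be the chosen buyer, and let $W'$ be the optimum after the round.

Buyer $j$'s bundle under $x$ is a candidate for cherry-picking and is worth at most $B_j$. Hence $w_j\le r_j\le p_i\mu_jM$. Summing over $j$ gives $W\le p_iM$, so
$$w_i\le r_i\qquad\text{and}\qquad \mu_iW\le r_i. \tag{2}$$

Let $t'$ be the vector of types of the buyers who stay active. Buyer $i$'s purchase depends only on $t_i$, so $t'$ has the same distribution in the leftover as before the sale. In particular, independence persists to the next round.

Allocate the leftover to these buyers by the rule $\bar x_j(t')=\mathbb{E}[x_j\mid t']$, computed before the sale. These fractions sum to at most one. Since $t_j$ is a coordinate of $t'$, the amount of type $s$ that buyer $j$ receives is
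$$(1-\mu_i)M\,\mathbb{E}\big[\bar x_j\mathbf 1\{t_j=s\}\big]=(1-\mu_i)M\,\mathbb{E}\big[x_j\mathbf 1\{t_j=s\}\big].$$
This is $1-\mu_i$ times her old bundle, so it is feasible by (1) and within budget. Therefore
$$W'\ge(1-\mu_i)(W-w_i), \tag{3}$$
which also holds trivially if $\mu_i=1$ and nothing is left.

By (2) and (3), $W-W'\le w_i+\mu_iW\le 2r_i$. The optimum starts at $\mathsf{CAW}$ and is zero when the algorithm stops, so summing over the rounds proves the theorem. $\square$

**Comparison with the earlier proof** Deng *et al.* restrict $x$ itself to the unsold impressions, and must then account for the welfare on the sold ones. This leads to two difficulties.

First, they assert that the sold impressions carry exactly a $\mu_i$ fraction of the other buyers' welfare. This can fail because $x$ depends on $t_i$. For example, let $v_1$ be uniform on $\{0,2\}$ and $v_2\equiv1$, with no constraints. Buyer 1 takes half of the inventory, and that half carries none of buyer 2's welfare.

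Second, they treat the restriction of $x$ as feasible. A convex constraint, such as a demand for equal amounts of two types, need not survive the deletion of impressions.

Neither step occurs in the proof above, where each bundle is scaled as a whole.

### 4.2 The Exact Ratio

**Theorem 2.** *With at most $n$ buyers and no correlation, $\mathcal{AAG}$ earns at least $c_n\mathsf{CAW}$, where $c_n=\frac{n+1}{2n}$. No larger constant holds for this algorithm.*

*Proof.* We use induction on $n$. We may assume $W>0$, and we let $\rho=r_i/W$ in the first round. If $\rho\ge1$ we are done, and by (2) this covers $n=1$. Otherwise (2) and (3) give $W'\ge(1-\rho)^2W$. The ratio of revenue to $W$ is then at least
$$\rho+c_{n-1}(1-\rho)^2\ \ge\ 1-\frac1{4c_{n-1}}\ =\ c_n.$$

For tightness, take volume $n$ and $n$ buyers with unlimited budgets, each allowed at most one unit. Let $v_j=\varepsilon^2+\xi_j$, where the $\xi_j$ are independent Bernoulli variables with mean $\varepsilon\in(0,1/n)$. Suppose $\ell$ buyers and volume $\ell$ remain. Values are positive, so every optimal allocation gives each buyer exactly one unit. The chosen buyer's unit includes all $\varepsilon\ell$ of her high-value volume, and she pays $\varepsilon^2+\varepsilon\ell$. The total revenue is thus $n\varepsilon^2+\varepsilon n(n+1)/2$.

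Giving each buyer the impressions on which she alone has a high value shows that $\mathsf{CAW}\ge n^2\varepsilon(1-\varepsilon)^{n-1}$. Hence the ratio tends to $c_n$ as $\varepsilon\to0$. For rational $\varepsilon$, a change of units turns this into an instance with whole impressions. $\square$

### 4.3 Additive Correlation

Now let $v_j=\eta+\nu_j$, where $\eta\ge0$ is common to all buyers and the $\nu_j$ are independent. Theorem 2 of Deng *et al.* [2019] asserts that $\mathcal{AAG}$ earns $\frac13\mathsf{CAW}$ in this setting. It fails because a buyer with a small budget can remove far more common value than she pays for.

**Theorem 3.** *For every integer $N\ge2$, there is an additively correlated instance with two buyers, one finite budget and no personalized constraints on which $\mathcal{AAG}$ earns exactly $\frac{3}{N+3}\mathsf{CAW}$.*

*Proof.* Take one premium impression with $\eta=N^2$ and $N$ ordinary impressions with $\eta=0$. Let $\nu_1\equiv2N$, $\nu_2\equiv1$, $B_1=2N$ and $B_2=\infty$.

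An optimal allocation gives buyer 1 some premium volume $y$ and ordinary volume $z$, and gives buyer 2 the rest. It maximizes
$$N^2+N+1+(2N-1)(y+z)\quad\text{subject to}\quad (N^2+2N)y+2Nz\le2N.$$
The unique solution is $y=0$, $z=1$, so $\mathsf{CAW}=N^2+3N$.

The two candidate deals have sizes $1$ and $N$, with prices $p_1=2N$ and $p_2=N+1$. Buyer 1 goes first, takes the premium impression and pays $2N$. Buyer 2 then pays $N$ for the rest, for a total of $3N$. $\square$

Selling the same quantities in the opposite order earns all of $\mathsf{CAW}$, so the algorithm is equally far from the optimal deals.

*Remark.* If we instead set $v_1\equiv2N$, the types are independent and the same calculation of $\mathsf{CAW}$ and the prices holds. Buyer 1 is now indifferent among all impressions. Were she allowed to single out the premium one, the revenue would again be $3N$. This is why Theorem 1 needs the convention following Definition 2.

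To repair the guarantee, we make each buyer pay the full value of what she takes. *Trimmed $\mathcal{AAG}$* inserts one instruction before Step 2: if $V_j(\mu_j)>B_j$, lower $\mu_j$ until $V_j(\mu_j)=B_j$. This is possible because $V_j(0)=0$ and $V_j$ is concave and upper semicontinuous, hence continuous, on $[0,\mu_j]$. With unlimited budgets the algorithm is unchanged.

**Theorem 4.** *Suppose $v_j=\eta+\nu_j(t_j)$, where $\eta$ and the private types $t_1,\dots,t_n$ are mutually independent and $\eta,\nu_j\ge0$. Suppose each $\mathcal P_j$ constrains only the amounts that buyer $j$ receives of each private type $t_j$. Then trimmed $\mathcal{AAG}$ earns at least $\frac13\mathsf{CAW}$.*

*Proof.* We keep the notation of Theorem 1. Trimming preserves each $r_j$ and the inequality $\sum_j\mu_j\le1$, so (2) still holds. It suffices to show that $W-W'\le3r_i$. If $\mu_i=1$ this follows from (2), so assume $\mu_i<1$.

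Buyer $i$'s purchase depends only on $(\eta,t_i)$. In the leftover, $t'$ therefore keeps its distribution and remains independent of $\eta$, so the hypotheses persist. The distribution of $\eta$ before the sale is the mixture $(1-\mu_i)F_{\rm left}+\mu_iF_{\rm sold}$ of its distributions on the leftover and on the purchase. Buyer $i$ pays her full value and $\nu_i\ge0$, so the common value she removes is
$$h=\mu_iM\,\mathbb{E}_{F_{\rm sold}}[\eta]\le r_i.$$

For a leftover impression, let $\tilde\eta=\eta$ with probability $1-\mu_i$, and otherwise draw $\tilde\eta$ afresh from $F_{\rm sold}$. Then $(\tilde\eta,t')$ is distributed as $(\eta,t')$ was before the sale. Let $\bar x_j(\eta,t')=\mathbb{E}[x_j\mid\eta,t']$, computed before the sale, and allocate the leftover by $\bar x_j(\tilde\eta,t')$, averaged over $\tilde\eta$.

Each remaining buyer receives $1-\mu_i$ times her old amount of every private type, which is feasible. Valued with $\tilde\eta$ in place of $\eta$, her bundle is worth $(1-\mu_i)w_j$. If its true value is higher, scale it down to that value, so that all budgets hold. The shortfalls of the other bundles add up to at most
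$$(1-\mu_i)M\,\mathbb{E}_{\rm left}\big[(\tilde\eta-\eta)^+\big]\le h,$$
because $\tilde\eta$ exceeds $\eta\ge0$ only when it is redrawn. Thus $W'\ge(1-\mu_i)(W-w_i)-h$, and
$$W-W'\le w_i+\mu_iW+h\le3r_i.\qquad\square$$

## 5 Conclusions

For independent buyers, a deal changes the volume of the inventory but not how it looks to those who come later. This observation gives a short proof of the $1/2$ guarantee for $\mathcal{AAG}$ under budgets and convex constraints, and it leads to the algorithm's exact ratio. Under additive correlation, the published $1/3$ guarantee is false. Theorem 4 replaces it, at the cost of trimming the deals and restricting what the constraints may depend on. We do not know whether $1/3$ is tight for the trimmed algorithm, or what preferred deals can guarantee when the constraints also depend on the common component.
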